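# An optimal multilevel inertial method for the generalized split feasibility problem with a Hölder family of linear operators

Claude

*Autonomous unpublished manuscript*

**Abstract** We study split problems in Hilbert spaces in which a whole family of linear operators $A_t$, $t\in[0,1]^m$, must send a point into the same sets. Assume that $\|A_t\|\le1$, that $t\mapsto A_t$ has Hölder smoothness $\alpha\in(0,2]$ with constant one, and that a solution lies in the unit ball. Put $d=m/\alpha$. For closed convex sets, the number of projections needed to satisfy all constraints within $\varepsilon$, in the worst case over all dimensions, is $\Theta(\varepsilon^{-d}+\varepsilon^{-1-d/2})$ for randomized algorithms and $\Theta(\varepsilon^{-1-d})$ for deterministic ones. Thus, for $d\ge2$, a randomized method solves the problem at the cost of a bounded number of sweeps over a discretization grid. The same holds for averaged mappings with a linear error bound when $d\ge2$, and for arbitrary averaged mappings when $d\ge8$. As an application, the randomized first-order complexity of Lipschitz convex minimax problems, with the same smoothness in the index, is $\Theta(\varepsilon^{-d}+\varepsilon^{-2})$.

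**Mathematics Subject Classification** 90C25 · 90C34 · 47J25 · 68Q25

## 1 Introduction

Many inverse problems ask for a point whose image under a linear operator satisfies given constraints [7, 8]. If the operator depends on time or on an uncertain parameter, the constraints have to hold for every value of that parameter. This is the Generalized Split Inverse Problem (GSIP) [10]. Gebrie and Bedane [11] studied the *generalized split system of common fixed-point problem* (GSSCFP), which is to find

$$\bar x\in\bigcap_{i=1}^NF(U_i)\quad\text{such that}\quad A_t\bar x\in\bigcap_{j=1}^MF(T_j),\quad\forall t\in\Lambda. \tag{1}$$

Here $U_i$ and $T_j$ are averaged mappings on real Hilbert spaces $H_1$ and $H_2$, $F(\cdot)$ is the fixed-point set, and the $A_t:H_1\to H_2$ are bounded and linear. When all the mappings are metric projections, (1) is the *generalized multiple-set split feasibility problem* (GMSSFP).

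In [11], the GSIP is posed for an arbitrary set of real indices, and (1) is solved for finite $\Lambda$ by an inertial self-adaptive method. That method evaluates every constraint at every iteration, and its weak convergence is proved without a rate. It remains to ask what a continuum of operators costs, and how much acceleration is possible.

We take $\Lambda=[0,1]^m$ and assume that

$$\|A_t\|\le1,\qquad t\mapsto A_t\text{ is of class }\mathcal C^\alpha,\qquad\text{(1) has a solution with }\|\bar x\|\le1. \tag{2}$$

The Hölder class $\mathcal C^\alpha$, $0<\alpha\le2$, is defined in Sect. 2, and we put $d=m/\alpha$. A point $x$ is an *$\varepsilon$-solution* if

$$\|x-U_ix\|\le\varepsilon,\qquad\|A_tx-T_jA_tx\|\le\varepsilon\qquad\text{for all }i,j\text{ and all }t\in\Lambda.$$

The operators $A_t$ are known, and we count evaluations of $U_i$ and $T_j$. A randomized algorithm must succeed with probability at least $2/3$. Implied constants may depend on $m,\alpha,N,M$.

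Infinite systems of constraints are usually treated by discretization or exchange methods [12], or by random sampling [13, 18]. In our setting a grid of $R\asymp\varepsilon^{-d}$ indices suffices. For projections, Nesterov's method [16] solves the discretized problem in $O(1/\varepsilon)$ sweeps over this grid. The best randomized bounds known to us come from minimizing the maximum of $R$ Lipschitz convex functions. Up to logarithmic factors, Carmon, Jambulapati, Jin and Sidford [5] obtained

$$R\varepsilon^{-2/3}+\sqrt R\,\varepsilon^{-1}$$

for functions with $O(1/\varepsilon)$-Lipschitz gradients, which include smoothed distance functions. Asi et al. [2] obtained $R\varepsilon^{-2/3}+\varepsilon^{-2}$ in the nonsmooth case, again up to logarithms. For unrelated functions, the term $R\varepsilon^{-2/3}$ is necessary [5].

We show that for a Hölder family the factor $\varepsilon^{-2/3}$ can be removed, together with all the logarithms. Under (2), we prove the following.

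1. The GMSSFP has randomized complexity $\Theta(\varepsilon^{-d}+\varepsilon^{-1-d/2})$ and deterministic complexity $\Theta(\varepsilon^{-1-d})$ (Theorems 4.2 and 5.1). The lower bounds need only one target set, in a dimension polynomial in $1/\varepsilon$.
2. The GSSCFP has randomized complexity $O(\varepsilon^{-d}+\varepsilon^{-2})$ if each mapping has a linear error bound with a fixed, known constant. Without an error bound the complexity is $O(\varepsilon^{-d}+\varepsilon^{-8})$ (Theorem 4.3). These bounds are optimal for $d\ge2$ and $d\ge8$, respectively. We do not determine the complexity of these two classes for smaller $d$.

The method also gives the optimal order $\varepsilon^{-d}+\varepsilon^{-2}$ for Lipschitz convex minimax problems that are $\mathcal C^\alpha$ in the index (Theorem 4.4 and Remark 5.6). The following table lists the exponent of $1/\varepsilon$ for the GMSSFP.

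| Family $A_t$ | Grid and [5] | Randomized, optimal | Deterministic, optimal |
|---|---|---|---|
| $m=1,\ \alpha=2$ | $5/4$ | $5/4$ | $3/2$ |
| $m=1,\ \alpha=1$ | $5/3$ | $3/2$ | $2$ |
| $m=2,\ \alpha=1$ | $8/3$ | $2$ | $3$ |
| $m=3,\ \alpha=1$ | $11/3$ | $3$ | $4$ |

Our algorithm samples constraints from grids of all mesh sizes at once. The coarse grids keep short-time averages of the iterates nearly feasible, so the fine grids seldom need to be inspected. A constraint that fails an inspection is sampled and inspected more often afterwards. One energy estimate limits the number of failures on all the grids.

Several ingredients are borrowed. The inertial step is the primal-dual coordinate step of Alacaoglu, Fercoq and Cevher [1]. The step for general mappings combines Polyak's random method [18] with a virtual queue [14]. Giving more weight to violated constraints is Clarkson's idea [9], the benefit of bounded violations is the "width" principle of [17], and hierarchies of grids are familiar from chaining [6]. The chain functions in Sect. 5 are adapted from Woodworth and Srebro [20]. The new parts are the multilevel inspection rule with its analysis, and the embedding of many chains in one convex set so that a projection advances only one of them.

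Unlike the method of [11], ours uses the bounds in (2) and the tolerance $\varepsilon$. Its constants are large, and we make no claim about practical performance.

Section 2 collects the tools. Section 3 presents and analyzes the algorithm, and Sect. 4 applies it. Section 5 gives the examples that prove the lower bounds.

## 2 Preliminary

We write $P_Q$ for the projection onto a nonempty closed convex set $Q$, and $r_+=\max\{r,0\}$. A mapping is *averaged* if it equals $(1-\beta)I+\beta S$ with $\beta\in(0,1)$ and $S$ nonexpansive. Projections are averaged, and averaged mappings are nonexpansive.

**Lemma 2.1** [4].

(i) *$\langle w-P_Qw,\,P_Qw-q\rangle\ge0$ for all $q\in Q$. The convex function $\frac12\operatorname{dist}(\cdot,Q)^2$ has the $1$-Lipschitz gradient $I-P_Q$.*

(ii) *If $T$ is nonexpansive, then $F(T)$ is closed and convex, and $B=\frac12(I-T)$ satisfies*

$$\langle Bw-Bz,w-z\rangle\ge\|Bw-Bz\|^2. \tag{3}$$

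**Definition 2.2** Let $\gamma$ map $[0,1]^m$ into a Banach space. For $0<\alpha\le1$, it is *of class $\mathcal C^\alpha$* if $\|\gamma(t)-\gamma(t')\|\le|t-t'|^\alpha$. For $1<\alpha\le2$, it is of class $\mathcal C^\alpha$ if it is differentiable and $\|\gamma'(t)-\gamma'(t')\|\le|t-t'|^{\alpha-1}$.

**Lemma 2.3** *Let $\gamma$ be of class $\mathcal C^\alpha$, let $\chi$ be convex and $c$-Lipschitz, and let $G_q=\{0,1/q,\dots,1\}^m$. Then*

$$\max_{t\in[0,1]^m}\chi(\gamma(t))\le\max_{t\in G_q}\chi(\gamma(t))+c(\sqrt m/q)^\alpha.$$

*Proof* Write $t=\sum_v\beta_vt_v$ as a convex combination of the vertices of its grid cell. Then $\|\gamma(t)-\sum_v\beta_v\gamma(t_v)\|\le(\sqrt m/q)^\alpha$. This is immediate for $\alpha\le1$. For $\alpha>1$ it follows from Taylor's formula at $t$, since the linear terms cancel. Now apply the Lipschitz bound and convexity. $\square$

**Lemma 2.4**

(i) (Maximal inequality.) *A nonnegative supermartingale with $E_0\le1$ satisfies $\mathbb P(\sup_nE_n>c)\le1/c$.*

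(ii) [3] *If $e$ is uniform on the unit sphere of $\mathbb R^k$ and $w\in\mathbb R^k$, then $\mathbb P(|\langle w,e\rangle|>\delta\|w\|)\le2\exp(-k\delta^2/2)$.*

## 3 Main result

Let $X\subset H_1$ be a known closed convex set containing $0$. Let $\psi_\omega:X\to[0,\infty)$, $\omega\in\Omega$, be convex functions, and put $\Psi=\sup_\omega\psi_\omega$. We assume the following.

**(A1)** There is $\bar x\in X$ with $\|\bar x\|\le1$ and $\Psi(\bar x)=0$.

**(A2)** There are known $d,h>0$ and, for each integer $k\ge1$, a known nonempty set $\Omega_k\subset\Omega$ with at most $k$ elements, such that

$$\Psi(x)\le\max_{\omega\in\Omega_k}\psi_\omega(x)+hk^{-1/d}\qquad(x\in X,\ \|x\|\le7).$$

Given $\varepsilon\in(0,1]$, let $L$ be the least positive integer with $(5+3h)64^{-L/d}\le\varepsilon$. Put

$$R=64^L\asymp\varepsilon^{-d},\qquad\sigma=R^{-1/d}\asymp\varepsilon.$$

The constraints are accessed in one of two ways.

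**(A3)** *Projections.* Here $X=H_1$ and $\psi_\omega(x)=\operatorname{dist}(A_\omega x,Q_\omega)$, where $\|A_\omega\|\le1$ and $Q_\omega$ is closed and convex. A *call* evaluates one $P_{Q_\omega}$ at one point. We put $\hat\psi_\omega=\psi_\omega$ and $\lambda=\kappa=1$.

**(A3′)** *Cuts.* A *call* at $\omega$ and $x\in X$, $\|x\|\le2$, returns numbers $\hat\psi_\omega(x)\ge\psi_\omega(x)$ and $f_\omega(x)\ge0$, and a vector $g_\omega(x)$, with

$$\|g_\omega(x)\|\le1,\qquad\langle g_\omega(x),x-\bar x\rangle\ge f_\omega(x).$$

There is a known $\lambda\ge1$ such that, for any finitely many such points $z_1,\dots,z_k$,

$$\hat\psi_\omega\Big(\frac1k\sum_{i=1}^kz_i\Big)\le\frac\sigma2+\frac\lambda k\sum_{i=1}^kf_\omega(z_i). \tag{4}$$

We put $s=\sigma/(2\lambda)$ and $\kappa=3/s$.

For $0\le i\le L$, define sampling rates and thresholds by

$$p_i=\frac1{4\kappa\,2^L\,32^i},\qquad\theta_i=\frac{\lambda\,8^{2-i}}{p_i}=256\,\lambda\kappa\,2^L4^i. \tag{5}$$

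Let $\tau_i$ be the power of two satisfying

$$\theta_i64^{i/d}\le\tau_i<2\theta_i64^{i/d}. \tag{6}$$

Then $\tau_{i-1}$ divides $\tau_i$. A *window of level $j$* is an interval of integers $[k\tau_j,(k+1)\tau_j)\subset[0,\tau_L)$.

A *node* is a pair $a=(j,\omega)$ with $0\le j\le L$ and $\omega\in\Omega_{64^j}$. Its *level* $j$ is fixed, and we write $\psi_a,A_a,\dots$ for $\psi_\omega,A_\omega,\dots$. Each node also has a variable *rank* $r(a)\le j$ and a *memory* $u_a$. The memory is a vector in the target space of $A_a$ under (A3), and a nonnegative number under (A3′). Each node divides time into consecutive intervals, called its *epochs*. For an interval $J$ we write $\bar y_J=|J|^{-1}\sum_{n\in J}y_n$.

**Algorithm 3.1** Set $n=0$ and $x_0=0$. Give every node zero memory and a rank equal to its level, and open its first epoch.

**STEP 1.** Under (A3), set
$$y_n=x_n-\frac12\sum_ap_{r(a)}A_a^*u_a,\qquad w_a=1.$$
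Under (A3′), set $y_n=x_n$ and $w_a=1+u_a/s$.

**STEP 2.** Draw at most one node, choosing $a$ with probability $p_{r(a)}w_a$. If none is drawn, set $x_{n+1}=y_n$. If $a$ is drawn under (A3), set
$$\delta_{a,n}=A_ay_n-P_{Q_a}(A_ay_n+u_a),\qquad x_{n+1}=y_n-\tfrac12A_a^*\delta_{a,n}.$$
If $a$ is drawn under (A3′), set
$$\delta_{a,n}=\max\{f_a(y_n)-s,\,-w_au_a\},\qquad x_{n+1}=P_X\big(y_n-f_a(y_n)g_a(y_n)\big).$$
In either case replace $u_a$ by $u_a+\delta_{a,n}/w_a$.

**STEP 3.** Inspect, once each, the nodes $a$ whose rank $i\ge1$ satisfies $\tau_{i-1}\mid n+1$. Let $J$ be the current epoch of $a$, up to and including $n$. The inspection *fails* if
$$|J|\,\hat\psi_a(\bar y_J)>\sigma|J|+\theta_i. \tag{7}$$
In that case close the epoch and set $r(a)=i-1$.

*Stopping criterion:* If, for some $i$, more than $64^{i-1}$ inspections have failed at rank $i$ since the start, close all epochs and abort.

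**STEP 4.** Close the epoch of every node whose level $j$ satisfies $\tau_j\mid n+1$. Whenever an epoch is closed, here or in STEP 3, the memory of the node is set to zero and its next epoch starts at $n+1$.

**STEP 5.** If $n+1=\tau_L$, return $\bar y_{[0,\tau_L)}$. Otherwise increase $n$ by one and go to STEP 1.

**Remark 3.2** Before an abort, a node of rank $i$ either has level $i$ or has failed at rank $i+1$. So at most $2\cdot64^i$ nodes have rank $i$, and

$$\sum_ap_{r(a)}\le\sum_{i=0}^L2\cdot64^ip_i\le1/\kappa. \tag{8}$$

Under (A3), $y_n-x_n$ is a weighted sum of earlier corrections $x_{k+1}-y_k$, and it acts as an inertial term. With one node of rate one and no resets, it would equal $x_n-x_{n-1}$. If the vectors $A_a^*u_a$ are stored, each call needs at most one product with $A_a$ and one with $A_a^*$. Under (A3′), an iteration that draws and inspects no node makes no call.

For the analysis, define $\delta_{a,n}$ by the formulas of STEP 2 for *all* nodes, drawn or not. Let $\Delta_{a,n}$ be the actual change of $u_a$ in STEP 2. Let $\mathbb E_n$ denote expectation given the history before the draw at time $n$. Then

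$$\mathbb E_n\Delta_{a,n}=p_{r(a)}\delta_{a,n}. \tag{9}$$

Define the energy

$$E=\|x-\bar x\|^2+\frac12\sum_a\|u_a\|^2.$$

Let $E_n$ be its value at the start of iteration $n$, and $E_n^+$ its value after STEP 2. Note that $E_0\le1$.

**Lemma 3.3** *Algorithm 3.1 is well defined, and*

$$\mathbb E_n\Big[E_n^++\frac14\sum_a\|\Delta_{a,n}\|^2\Big]\le E_n. \tag{10}$$

*For every node $a$ and every nonempty interval $J$ of iterations,*

$$|J|\,\hat\psi_a(\bar y_J)\le\sigma|J|+\lambda\Big\|\sum_{n\in J}\delta_{a,n}\Big\|. \tag{11}$$

*Under (A3′), always $\|y_n\|\le2$, and at most $9/s^2$ draws select a node with $u_a\ge s$.*

*Proof* Assume (A3). The probabilities in STEP 2 sum to at most one, by (8). Put $z_a=A_a(y_n-\bar x)$ and $\delta_a=\delta_{a,n}$. From STEP 1,

$$\|y_n-\bar x\|^2\le\|x_n-\bar x\|^2-\sum_ap_{r(a)}\langle u_a,z_a\rangle.$$

If $a$ is drawn, then

$$\|x_{n+1}-\bar x\|^2\le\|y_n-\bar x\|^2-\langle\delta_a,z_a\rangle+\tfrac14\|\delta_a\|^2,$$
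$$\tfrac12\|u_a+\delta_a\|^2-\tfrac12\|u_a\|^2=\langle u_a+\delta_a,\delta_a\rangle-\tfrac12\|\delta_a\|^2.$$

Hence

$$\mathbb E_nE_n^+\le E_n-\sum_ap_{r(a)}\Big(\langle u_a+\delta_a,z_a-\delta_a\rangle+\tfrac14\|\delta_a\|^2\Big).$$

With $q_a=P_{Q_a}(A_ay_n+u_a)$, the inner product equals $\langle A_ay_n+u_a-q_a,\,q_a-A_a\bar x\rangle$. It is nonnegative by Lemma 2.1(i), which proves (10). Also $A_ay_n-\delta_{a,n}\in Q_a$ for every $n$. Averaging over $J$ gives (11).

Now assume (A3′), and suppose inductively that $E_n\le1$. Then $\|y_n\|\le2$ and $w_a\le1+\sqrt2/s\le\kappa$, so STEP 2 is well defined by (8). Suppose that $a$ is drawn, and write $f,u,w,\Delta$ for $f_a(y_n),u_a,w_a,\Delta_{a,n}$. The properties of $g_a$ give $\|x_{n+1}-\bar x\|^2\le\|x_n-\bar x\|^2-f^2$. Thus

$$E_n^++\tfrac14\Delta^2-E_n\le-f^2+u\Delta+\tfrac34\Delta^2. \tag{12}$$

If $f\ge s$, then $\Delta=(f-s)/w$ and $u/w\le s$. The right side of (12) is then at most
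$$-f^2+s(f-s)+(f-s)^2=-sf\le-s^2.$$
If $f<s$, then $-u\le\Delta\le0$, and the right side is at most $-f^2+\frac14u\Delta\le0$. If $f<s\le u$, then moreover $\Delta=(f-s)/w$ and $u/w\ge s/2$, which gives the bound
$$-f^2-\tfrac18s(s-f)\le-s^2/9.$$

So (10) holds even without the expectation. Resets only decrease the energy, which completes the induction. Each draw with $u\ge s$ lowers the energy by at least $s^2/9$, so there are at most $9/s^2$ of them. Finally, $f_a(y_n)\le s+\delta_{a,n}$ and $\lambda s=\sigma/2$, so (4) gives (11). $\square$

The rank of a node is constant during an epoch. For an epoch $J$ of $a$ with rank $i$, put

$$S_{a,J}=p_i\sum_{n\in J}\delta_{a,n},\qquad\mathcal S=\sum_{a,J}\|S_{a,J}\|^2,$$

where the last sum runs over all epochs of all nodes.

**Lemma 3.4** *Let $\mathcal G$ be the event that $\mathcal S\le64$ and $\|y_n\|\le7$ for all $n$. Then $\mathbb P(\mathcal G)\ge3/4$, and on $\mathcal G$ the algorithm does not abort.*

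*Proof* Let $u_{a,J}=\sum_{n\in J}\Delta_{a,n}$ be the memory erased at the end of $J$. Erasing it lowers the energy by $\frac12\|u_{a,J}\|^2$. Summing (10) until the algorithm stops gives

$$\frac12\,\mathbb E\sum_{a,J}\|u_{a,J}\|^2+\frac14\,\mathbb E\sum_{a,n}\|\Delta_{a,n}\|^2\le1. \tag{13}$$

By (9), $S_{a,J}=u_{a,J}-M_{a,J}$, where $M_{a,J}=\sum_{n\in J}(\Delta_{a,n}-\mathbb E_n\Delta_{a,n})$. Whether $n$ belongs to the $k$th epoch of $a$ is determined before the draw at time $n$. For each fixed $a$ and $k$, the terms of $M_{a,J}$ are therefore martingale differences. Their orthogonality gives

$$\mathbb E\sum_{a,J}\|M_{a,J}\|^2\le\mathbb E\sum_{a,n}\|\Delta_{a,n}\|^2.$$

Since $\|u-M\|^2\le3\|u\|^2+\frac32\|M\|^2$, (13) yields $\mathbb E\,\mathcal S\le6$. Hence $\mathbb P(\mathcal S>64)\le3/32$.

By (10) and Lemma 2.4(i), $\sup_nE_n\le9$ with probability at least $8/9$. Under (A3), this implies $\|y_n\|\le1+3+\frac12\sqrt{18}<7$. Under (A3′) we already have $\|y_n\|\le2$. As $3/32+1/9<1/4$, the first claim follows.

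If an epoch of rank $i$ ends in a failed inspection, then (5), (7) and (11) give $\|S_{a,J}\|>8^{2-i}$. More than $64^{i-1}$ such epochs would force $\mathcal S>64$. $\square$

**Lemma 3.5** *Put $C_1=5+3h$. On $\mathcal G$, every window $I$ of level $j$ satisfies*

$$|I|\,\Psi(\bar y_I)\le C_1\theta_j.$$

*Proof* We use induction on $j$. Fix a node $a$ of level $j$, and put $e(J)=|J|\psi_a(\bar y_J)$, with $e(\emptyset)=0$. By convexity, $e$ is subadditive over partitions of an interval.

The window $I$ is partitioned into epochs of $a$. Each of them except the last ends in a failed inspection, so their ranks are distinct elements of $\{0,\dots,j\}$.

If such an epoch $J$ has rank $0$, then $\|S_{a,J}\|\le8$ on $\mathcal G$. By (5) and (11),
$$e(J)\le\sigma|J|+\theta_0.$$

Suppose that $J$ has rank $i\ge1$. It starts at the beginning of $I$ or after a failure at rank $i+1$, hence at a multiple of $\tau_i$. It is closed at a multiple of $\tau_{i-1}$. So $J$ is a union of windows of level $i-1$. Let $J''$ be the last of them, and let $J'=J\setminus J''$. Either $J'$ is empty or it passed an inspection, so $e(J')\le\sigma|J'|+\theta_i$. The induction hypothesis gives $e(J'')\le C_1\theta_{i-1}$. Hence
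$$e(J)\le\sigma|J|+\theta_i+C_1\theta_{i-1}.$$
This case does not occur when $j=0$, which starts the induction.

Sum over the epochs and use $\theta_i=4^{i-j}\theta_j$. We get

$$e(I)\le\sigma\tau_j+\tfrac43\theta_j+\tfrac13C_1\theta_j$$

for every node of level $j$. By (6), $\sigma\tau_j\le64^{-j/d}\tau_j\le2\theta_j$. Since $\|\bar y_I\|\le7$, (A2) gives

$$|I|\Psi(\bar y_I)\le\big(2+\tfrac43+\tfrac13C_1+2h\big)\theta_j=C_1\theta_j.\qquad\square$$

**Theorem 3.6** *Assume (A1), (A2), and either (A3) or (A3′). With probability at least $2/3$, Algorithm 3.1 returns $x\in X$ with $\Psi(x)\le\varepsilon$ after at most*

$$C(\varepsilon^{-d}+\varepsilon^{-1-d/2})\ \text{ calls under (A3)},\qquad C(\varepsilon^{-d}+\lambda^2\varepsilon^{-2})\ \text{ calls under (A3′)}.$$

*The constant $C$ depends only on $d$ and $h$. Under (A3′), also $\|x\|\le2$.*

*Proof* On $\mathcal G$, Lemma 3.5 with $j=L$ gives $\Psi(x)\le C_1\theta_L/\tau_L\le C_1\sigma\le\varepsilon$.

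Each inspection costs one call. Put $\beta=64^{1/d}$. By (6), $\tau_L/\tau_{i-1}\le2(4\beta)^{L-i+1}$. By Remark 3.2, the number of inspections is therefore at most

$$\sum_{i=1}^L2\cdot64^i\frac{\tau_L}{\tau_{i-1}}\le16\beta R\sum_{k=0}^{L-1}2^{-k}\Big(\frac\beta8\Big)^k\le32\beta\max\Big\{R,\frac{\sqrt R}\sigma\Big\}. \tag{14}$$

Also $\tau_L\le512\lambda\kappa\sqrt R/\sigma$. Under (A3), STEP 2 makes at most $\tau_L$ calls in total, which proves the first bound.

Under (A3′), the probability of drawing a node with $u_a<s$ in a given iteration is at most $2/\kappa$. By Lemma 3.3, the expected number of calls in STEP 2 is at most

$$\frac9{s^2}+\frac{2\tau_L}\kappa\le\frac{36\lambda^2}{\sigma^2}+\frac{1024\lambda\sqrt R}\sigma.$$

Twelve times this number is exceeded with probability at most $1/12$. Together with (14) and $2\lambda\sqrt R/\sigma\le R+\lambda^2/\sigma^2$, this gives the second bound with probability at least $3/4-1/12=2/3$. The bound on $\|x\|$ follows from Lemma 3.3. $\square$

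From now on, the algorithm is interrupted if it would exceed the stated number of calls.

## 4 Application

For problem (1), take $X=H_1$, and let $\Omega$ consist of the indices $i$ and the pairs $(j,t)$. Put $(A_\omega,T_\omega)=(I,U_i)$ or $(A_t,T_j)$ accordingly.

**Lemma 4.1** *Assume (2). To each mapping $T$ among the $U_i$ and $T_j$, attach a convex $1$-Lipschitz function $\chi_T\ge0$ that vanishes on $F(T)$. Then the functions $\psi_\omega=\chi_{T_\omega}\circ A_\omega$ satisfy (A1) and (A2), with $d=m/\alpha$ and with $h$ depending only on $m,\alpha,N,M$.*

*Proof* (A1) is clear. If $k\ge N+2^mM$, take the largest $q$ with $N+M(q+1)^m\le k$. Then $k\le(N+M)(3q)^m$. Let $\Omega_k$ consist of all $i$ and all $(j,t)$ with $t\in G_q$. For $\|x\|\le7$, the function $A\mapsto\chi_{T_j}(Ax)$ is convex and $7$-Lipschitz, so Lemma 2.3 gives (A2). For smaller $k$, take any one index and use $\Psi(x)\le\|x-\bar x\|\le8$. $\square$

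### 4.1 Generalized multiple-set split feasibility problem

**Theorem 4.2** *Assume (2), let all $U_i,T_j$ be projections, and let $0<\varepsilon\le1$.*

(i) *Algorithm 3.1 finds an $\varepsilon$-solution, with probability at least $2/3$, using $O(\varepsilon^{-d}+\varepsilon^{-1-d/2})$ projections.*

(ii) *A deterministic algorithm finds one using $O(\varepsilon^{-1-d})$ projections.*

*Proof* Take $\chi_T=\operatorname{dist}(\cdot,F(T))$. Then (A3) holds, and Theorem 3.6 gives (i).

Part (ii) follows from the classical accelerated method for max-type functions [16, 19], which we recall. Choose $k=O(\varepsilon^{-d})$ with $hk^{-1/d}\le\varepsilon/2$, and put $\Phi=\max_{\omega\in\Omega_k}\frac12\psi_\omega^2$. Let $\Phi_y$ be the maximum of the linearizations of these functions at $y$. It costs at most $k$ projections, and $\Phi_y\le\Phi\le\Phi_y+\frac12\|\cdot-y\|^2$. Starting from $x_0=z_0=0$, with $b_n=2/(n+2)$, set

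$$y_n=(1-b_n)x_n+b_nz_n,\qquad z_{n+1}=\arg\min_{\|z\|\le1}\Big\{\Phi_{y_n}(z)+\frac{b_n}2\|z-z_n\|^2\Big\},$$

and $x_{n+1}=(1-b_n)x_n+b_nz_{n+1}$. Convexity of $\Phi_{y_n}$, strong convexity of the subproblem and $\Phi_{y_n}(\bar x)\le0$ give

$$\Phi(x_{n+1})\le(1-b_n)\Phi(x_n)+\frac{b_n^2}2\big(\|z_n-\bar x\|^2-\|z_{n+1}-\bar x\|^2\big).$$

Divide by $b_n^2$ and sum, using $b_0=1$ and $(1-b_n)/b_n^2\le1/b_{n-1}^2$. This gives $\Phi(x_{n+1})\le b_n^2/2$. Hence $\Psi(x_{n+1})\le\varepsilon$ once $n\ge4/\varepsilon$. $\square$

### 4.2 Generalized split system of common fixed-point problem

**Theorem 4.3** *Assume (2), let all $U_i,T_j$ be averaged, and let $0<\varepsilon\le1$. Algorithm 3.1 finds an $\varepsilon$-solution, with probability at least $2/3$, using the following numbers of evaluations.*

(i) *$O(\varepsilon^{-d}+\mu^{-4}\varepsilon^{-2})$, if for a known $\mu\in(0,1]$ each of the mappings satisfies $\|w-Tw\|\ge\mu\operatorname{dist}(w,F(T))$ whenever $\|w\|\le2$.*

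(ii) *$O(\varepsilon^{-d}+\varepsilon^{-8})$, with no further assumption.*

*Proof* We apply Theorem 3.6 with tolerance $\varepsilon/2$. Put $B_\omega=\frac12(I-T_\omega)$ and

$$f_\omega(x)=\|B_\omega A_\omega x\|,\qquad g_\omega(x)=\frac{A_\omega^*B_\omega A_\omega x}{f_\omega(x)},$$

with $g_\omega(x)=0$ if $f_\omega(x)=0$. By (3), these satisfy the two inequalities for $g_\omega$ in (A3′). It remains to choose $\chi_T$, $\hat\psi_\omega$ and $\lambda$.

(i) Take $\chi_T=\operatorname{dist}(\cdot,F(T))$ and $\hat\psi_\omega=2f_\omega/\mu$. Then $f_\omega\le\psi_\omega\le\hat\psi_\omega$. Convexity of $\psi_\omega$ gives (4) with $\lambda=4/\mu^2$. The output satisfies $2f_\omega\le2\Psi\le\varepsilon$ for all $\omega$.

(ii) For $B=\frac12(I-T)$, define

$$\chi_T(w)=\sup\Big\{\Big(\frac{\langle Bz,w-z\rangle}{\|Bz\|}+\|Bz\|\Big)_+:\ \|z\|\le2,\ \|Bz\|\ge\frac\varepsilon2\Big\},$$

where the supremum of the empty set is $0$. By (3), every term vanishes on $F(T)$. So $\chi_T$ is finite, convex and $1$-Lipschitz, and it vanishes on $F(T)$.

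If $\|w\|\le2$ and $\|Bw\|\ge\varepsilon/2$, the choice $z=w$ gives $\chi_T(w)\ge\|Bw\|$. Therefore a point with $\|x\|\le2$ and $\Psi(x)\le\varepsilon/2$ is an $\varepsilon$-solution.

For $\|w\|,\|z\|\le2$, inequality (3) gives

$$\langle Bz,w-z\rangle+\|Bz\|^2\le4\|Bw\|+2\|Bw\|\,\|Bz\|. \tag{15}$$

Thus $\chi_T(w)\le10\|Bw\|/\varepsilon$, and we may take $\hat\psi_\omega=10f_\omega/\varepsilon$. The algorithm never evaluates $\chi_T$ itself.

Now let $z$ be the mean of points $w_1,\dots,w_k$ of norm at most $2$. We have $\|Bz\|\le3$, because $T$ has a fixed point in the unit ball. Averaging (15) over $w=w_i$ gives $\|Bz\|^2\le\frac{10}k\sum_i\|Bw_i\|$. By the inequality $b\le\sigma/2+b^2/(2\sigma)$, condition (4) holds with $\lambda=500/(\sigma\varepsilon^2)=O(\varepsilon^{-3})$. $\square$

Proximal mappings and resolvents of maximal monotone operators are averaged. So Theorem 4.3 also bounds the fixed-point residuals of the minimization, inclusion and equilibrium systems of [11, Sect. 4], for families of operators satisfying (2).

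### 4.3 Convex semi-infinite minimax problem

Let $X$ be a known closed convex subset of the unit ball of $H_1$, with $0\in X$. Consider

$$G^*=\min_{x\in X}G(x),\qquad G(x)=\max_{t\in[0,1]^m}\Phi(x,t). \tag{16}$$

Assume that $\Phi(\cdot,t)$ is convex and $1$-Lipschitz, and that $\Phi(x,\cdot)$ is of class $\mathcal C^\alpha$. No concavity in $t$ is required. A call at $(x,t)$ returns $\Phi(x,t)$ and a fixed choice of subgradient in $x$, of norm at most one.

**Theorem 4.4** *For $0<\varepsilon\le1$, a randomized algorithm finds $x\in X$ with $G(x)\le G^*+\varepsilon$, with probability at least $2/3$, in $O(\varepsilon^{-d}+\varepsilon^{-2})$ calls. The value $G^*$ need not be known.*

*Proof* For a trial value $b$, put $\psi_t=\hat\psi_t=f_t=(\Phi(\cdot,t)-b)_+$. Let $g_t$ be the returned subgradient where $f_t>0$, and zero elsewhere. If $b\ge G^*$, then (A1) and (A3′) hold with $\lambda=1$. Condition (A2) follows from Lemma 2.3 and, for $k<2^m$, from $\Psi\le2$. So Theorem 3.6 applies. A run with $b<G^*$ has the same limit on calls, and it is also interrupted if the probabilities in STEP 2 sum to more than one.

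By Lemma 2.3, $O(\eta^{-d})$ calls give an upper estimate of $G(x)$ with error at most $\eta$, for $0<\eta\le1$.

Put $\eta_k=2^{1-k}$, and let $k_*$ be the first index with $\eta_{k_*}\le\varepsilon$. We construct points $z_k$ and numbers $b_k$ with
$$G(z_k)\le b_k\le G^*+\eta_k.$$
Take $z_0=0$, and let $b_0$ be an upper estimate of $G(0)$ with error at most one.

Given $b_k$, one of the values $b_k-i\eta_k/4$, $0\le i\le4$, lies in $[G^*,G^*+\eta_k/4]$. For each of the five values, make $k_*-k+1$ independent runs with tolerance $\eta_k/8$. Estimate $G$ at each output with error at most $\eta_k/8$. Let $b_{k+1}$ be the least estimate and $z_{k+1}$ the corresponding point. Then $b_{k+1}\le G^*+\eta_k/2$, except with probability at most $3^{-(k_*-k+1)}$.

These failure probabilities sum to at most $1/6$. The total cost is

$$\sum_{k<k_*}(k_*-k+1)\,O(2^{kd}+4^k)=O(\varepsilon^{-d}+\varepsilon^{-2}).\qquad\square$$

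## 5 Worst-case examples

In this section an algorithm knows the spaces and the family $A_t$. It may project arbitrary points, and all other computation is free. Its queries and its output are measurable functions of a random seed and the earlier answers. We regard these functions as defined for all sequences of answers.

**Theorem 5.1** *There are $c,\varepsilon_0>0$, depending only on $m$ and $\alpha$, such that the following holds for $0<\varepsilon\le\varepsilon_0$. Suppose that an algorithm uses at most $n$ projections and finds an $\varepsilon$-solution, with probability at least $2/3$, of every finite-dimensional GMSSFP satisfying (2). Then*

$$n\ge c(\varepsilon^{-d}+\varepsilon^{-1-d/2}).$$

*If the algorithm is deterministic, then $n\ge c\,\varepsilon^{-1-d}$.*

*The bounds hold already for $U_i=I$ and $T_j=P_Q$ with a single set $Q$, in dimension polynomial in $1/\varepsilon$. For $\alpha=2$, they hold even when $t\mapsto A_t$ is a trigonometric polynomial of degree one.*

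The proof consists of a common construction and three examples.

**Lemma 5.2** *There is $c_0=c_0(m,\alpha)>0$ with the following property. Divide $[0,1]^m$ into $R=q^m$ equal cubes with centres $t_k$. There are a Euclidean space $V$, a map $\gamma:[0,1]^m\to V$ of class $\mathcal C^\alpha$ with $\|\gamma\|\le1$, a compact convex set $W\supset\frac14\gamma([0,1]^m)$, and affine $1$-Lipschitz functions $\xi_k$, such that $\xi_k(\gamma(t_k)/4)=0$ and*

$$\xi_k\le0,\qquad\xi_k+\xi_{k'}\le-c_0q^{-\alpha}\quad(k\ne k')\qquad\text{on }W.$$

*For $\alpha=2$, one can take $\gamma(t)=m^{-1/2}(\cos t_i,\sin t_i)_{i=1}^m$.*

*Proof* Fix a smooth $\varphi:\mathbb R^m\to[0,1]$ supported in $(-\frac12,\frac12)^m$, with $\varphi(0)=1$. Put $\eta=c_0q^{-\alpha}$, $V=\mathbb R^R$ and

$$\gamma_k(t)=4\eta\,\varphi(q(t-t_k)),\qquad W=\Big\{v\ge0:\sum_kv_k\le\eta\Big\},\qquad\xi_k(v)=v_k-\eta.$$

The coordinates $\gamma_k$ have disjoint supports. So the derivatives of $\gamma$ of orders $i=0,1,2$ are bounded by $C(m)c_0q^{i-\alpha}$. Treating $|t-t'|\le1/q$ and $|t-t'|>1/q$ separately shows that $\gamma$ is of class $\mathcal C^\alpha$ when $c_0$ is small. The other claims are immediate.

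The trigonometric map is of class $\mathcal C^2$ and has norm one. For it, let $W$ be the ball of radius $1/4$ and $\xi_k(v)=\langle\gamma(t_k),v\rangle-1/4$. For $k\ne k'$ we have $\|\gamma(t_k)-\gamma(t_{k'})\|^2\ge1/(4mq^2)$, so $\|\gamma(t_k)+\gamma(t_{k'})\|\le2-1/(16mq^2)$. Hence $\xi_k+\xi_{k'}\le-1/(64mq^2)$ on $W$. $\square$

Take the largest $q$ with $c_0q^{-\alpha}>60\varepsilon$. Then $R=q^m\asymp\varepsilon^{-d}$, and the *caps*

$$W_k=\{v\in W:\xi_k(v)\ge-30\varepsilon\}$$

are pairwise disjoint.

Each example specifies a closed convex set $Z\subset\mathbb R^D$ and convex $1$-Lipschitz functions $\phi_k$ on $\mathbb R^D$, for some of the indices $k$. They satisfy

$$\phi_k\le30\varepsilon\ \text{ on }Z,\qquad\max_k\phi_k(z^*)\le0\ \text{ for some }z^*\in Z\text{ with }\|z^*\|\le\tfrac14. \tag{17}$$

Define

$$K=\{(z,v)\in Z\times W:\ \phi_k(z)+\xi_k(v)\le0\text{ for all }k\text{ in use}\},$$
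$$Q=\{(z,\tfrac14,v):(z,v)\in K\},\qquad A_t(z,\zeta)=\tfrac12\big(z,\zeta,\zeta\gamma(t)\big),$$

with $H_1=\mathbb R^D\times\mathbb R$ and $H_2=H_1\times V$. Then (2) holds with $\bar x=(2z^*,\frac12)$. The family $A_t$ does not depend on $Z$ or the $\phi_k$, and a projection onto $Q$ amounts to one onto $K$. We use three facts.

**(F1)** The $k$th inequality is strict at every $(z,v)\in Z\times W$ with $v\notin W_k$. This follows from (17).

**(F2)** Let $K_k\subset Z\times W$ be defined by the $k$th inequality alone. For every point $y$, there is an index $k$ in use with $P_Ky=P_{K_k}y$. Indeed, by (F1) at most one inequality is active at $P_Ky$. So $K$ agrees near that point with some $K_k$, and a local minimizer of the distance over $K_k$ is global.

**(F3)** If $(2z,\zeta)$ is an $\varepsilon$-solution, then $\operatorname{dist}(z,Z)\le\varepsilon$ and $\phi_k(z)\le3\varepsilon$ for all $k$ in use. Indeed, $|\zeta/2-1/4|\le\varepsilon$. Taking $t=t_k$, we find $(z',v')\in K$ with $\|z-z'\|\le\varepsilon$ and $\|v'-\gamma(t_k)/4\|\le2\varepsilon$. Then $\phi_k(z')\le-\xi_k(v')\le2\varepsilon$.

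We always write the output as $(2z,\zeta)$.

**Example 5.3** (One hidden constraint.) Let $D=1$ and $Z=[-5\varepsilon,5\varepsilon]$. Choose an index $k$ and a sign $\varsigma$ uniformly and independently. Use only the function $\phi_k(z)=5\varepsilon-\varsigma z$, with $z^*=5\varepsilon\varsigma$. By (F3), a successful output has $\varsigma z>0$.

Fix the seed and answer all queries by projecting onto $Z\times W$. These answers meet at most $n$ caps. If $W_k$ is not among them, (F1) shows that they are also the projections onto $K$, for both signs. The success probability is therefore at most $\frac12+\frac n{2R}$. Hence $n\ge R/3$.

**Example 5.4** (Many hidden chains.) Put

$$P=\min\{\lfloor R/2\rfloor,\lfloor(80\varepsilon)^{-2}\rfloor\},\qquad\ell=\Big\lfloor\frac1{80\varepsilon\sqrt P}\Big\rfloor\ge1,\qquad\rho=20\varepsilon\sqrt\ell,\qquad\delta=\frac\rho{6\ell}.$$

Let $e_{c,i}$, for $1\le c\le P$ and $1\le i\le\ell$, be a uniformly random orthonormal system in $\mathbb R^D$. Write $z_{c,i}=\langle z,e_{c,i}\rangle$ and $z_{c,0}=\rho$. Label $2P$ of the caps by pairs $(c,\pi)$ with $\pi\in\{0,1\}$, and set

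$$Z=\{z:\ \|z\|\le\tfrac14,\ \ -\delta\le z_{c,i}\le z_{c,i-1}+2\delta\ \text{ for all }c\text{ and }1\le i\le\ell\},$$
$$\phi_{c,\pi}(z)=\ell^{-1/2}\sum_{\substack{1\le i\le\ell\\ i\equiv\pi\ (\mathrm{mod}\ 2)}}(z_{c,i-1}-z_{c,i}-2\delta)_+.$$

The terms of each sum involve disjoint coordinates, so $\phi_{c,\pi}$ is $1$-Lipschitz. On $Z$, each term is at most the nonnegative number $z_{c,i-1}-z_{c,i}+2\delta$. Summing these numbers over all $i$ gives $\phi_{c,\pi}\le\ell^{-1/2}(\rho+3\ell\delta)=30\varepsilon$. Thus (17) holds with $z^*=\rho\sum_{c,i}e_{c,i}$. Moreover, for every $z\in\mathbb R^D$,

$$z_{c,\ell}\le\delta\ \Longrightarrow\ \phi_{c,0}(z)+\phi_{c,1}(z)\ge\ell^{-1/2}(\rho-3\ell\delta)=10\varepsilon. \tag{18}$$

Suppose that $n<P\ell$. We may assume that exactly $n$ queries are made.

*Simulated runs.* Fix a sequence of $n$ labels, and start with counters $n_c=0$. At a query with label $(c,\pi)$, increase $n_c$ by one if $n_c<\ell$ and $n_c+1\equiv\pi\pmod2$. Let $Y$ be the span of all $e_{c',i}$ with $i\le n_{c'}$. Answer by projecting onto the set $\tilde K\supset K_{c,\pi}$ obtained by deleting

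- the inequalities of $Z$ with index $(c',i)$ such that $i>n_{c'}$, and
- the terms of $\phi_{c,\pi}$ with $i>n_c$.

The set $\tilde K$ depends only on the vectors spanning $Y$.

Write $z^\perp$ for the component of $z$ orthogonal to $Y$. Call a query $(z,v)$ *good* if

$$|\langle z,e_{c',i}\rangle|\le\delta\|z^\perp\|\qquad\text{whenever }i>n_{c'},$$

with the updated counters. Use the same definition for the output, with the final counters.

For fixed labels the counters are not random. The vector $z$ is determined by the seed and the vectors spanning $Y$. Given these, every remaining $e_{c',i}$ is uniform on the unit sphere of $Y^\perp$. By Lemma 2.4(ii), all queries and outputs of *all* simulated runs are good, except with probability at most

$$2(2P)^n(n+1)P\ell\,\exp\big(-(D-P\ell)\delta^2/2\big).$$

This is at most $1/2$ for some $D$ polynomial in $1/\varepsilon$. Assume from now on that they are all good.

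*Comparison with the real run.* Let $(\tilde z,\tilde v)=P_{\tilde K}(z,v)$. Replacing $\tilde z^\perp$ by its projection onto $\mathbb Rz^\perp$ keeps the point in $\tilde K$ and does not increase its distance to $(z,v)$. By uniqueness, $\tilde z^\perp\in\mathbb Rz^\perp$. Since $\|\tilde z\|\le1/4$ and the query is good,

$$|\tilde z_{c',i}|\le\delta\qquad(i>n_{c'}).$$

All coordinates $\tilde z_{c',i}$ are thus at least $-\delta$, and the deleted inequalities of $Z$ hold. By the rule for the counters, every deleted term of $\phi_{c,\pi}$ has $i\ge n_c+2$, so it vanishes at $\tilde z$. Hence $(\tilde z,\tilde v)\in K_{c,\pi}$, and the simulated answer equals the projection onto $K_{c,\pi}$.

By (F2) and induction on the queries, the real run coincides with one of the simulated runs. Since $n<P\ell$, some final counter has $n_c<\ell$. A successful output has $\|z\|\le1$ by (F3), and therefore $z_{c,\ell}\le\delta$. Now (18) contradicts (F3).

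The average success probability is thus at most $1/2$, which is impossible. Hence

$$n\ge P\ell\ge\frac{\sqrt P}{160\varepsilon}.$$

**Example 5.5** (Deterministic algorithms.) Put $\ell=\lfloor1/(80\varepsilon)\rfloor$, $\rho=20\varepsilon\sqrt\ell$ and $D=\ell R+\ell+1$. Suppose that $n\le\ell\lfloor R/2\rfloor$, and add idle queries to obtain equality. We choose orthonormal vectors $e_1,\dots,e_\ell$ and sets $S_1,\dots,S_\ell\subset\{1,\dots,R\}$ as the algorithm runs. Write $z_0=\rho$ and $z_i=\langle z,e_i\rangle$. Let $K^{(j)}$ be the set $K$ built from

$$Z^{(j)}=\{z:z_0\ge z_1\ge\dots\ge z_j\ge0\},\qquad\phi_k^{(j)}(z)=\ell^{-1/2}\sum_{i\le j:\ k\in S_i}(z_{i-1}-z_i).$$

These functions are $1$-Lipschitz and at most $20\varepsilon$ on $Z^{(j)}$. The sets $K^{(j)}$ decrease with $j$, and (17) holds for $j=\ell$ with $z^*=\rho\sum_ie_i$.

In phase $j=0,\dots,\ell-1$, answer $\lfloor R/2\rfloor$ queries by projecting onto $K^{(j)}$. Then choose $e_{j+1}$ orthogonal to the earlier vectors and to the $z$-parts of all answers so far. In the last phase, make it orthogonal to the output as well. Let $S_{j+1}$ consist of $\lceil R/2\rceil$ indices whose caps were not met by the answers of phase $j$.

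An answer $(z,v)$ from phase $j$ has $z_i=0$ for $i>j$, so $z\in Z^{(\ell)}$. Also $\phi_k^{(\ell)}(z)=\phi_k^{(j)}(z)$ unless $k\in S_{j+1}$, and for those $k$ the inequality holds by (F1). Thus $(z,v)\in K^{(\ell)}\subset K^{(j)}$. All the answers are therefore correct for the single set $K=K^{(\ell)}$.

The output has $z_\ell=0$, so

$$\sum_k\phi_k^{(\ell)}(z)=\lceil R/2\rceil\,\rho/\sqrt\ell\ge10\varepsilon R.$$

This contradicts (F3). Hence $n>\ell\lfloor R/2\rfloor$.

*Proof of Theorem 5.1* For $d\ge2$, we have $\varepsilon^{-d}\ge\varepsilon^{-1-d/2}$, and Example 5.3 gives the randomized bound. For $d<2$, the second term dominates, and Example 5.4 gives the bound because $P\asymp\varepsilon^{-d}$. Example 5.5 gives the deterministic bound. For $\alpha=2$, use the trigonometric map of Lemma 5.2. $\square$

**Remark 5.6** Projections satisfy the hypotheses of both parts of Theorem 4.3. So part (i) is optimal for fixed $\mu$ and $d\ge2$, and part (ii) is optimal for $d\ge8$.

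Theorem 4.4 is optimal for every $d$. Take $X=[-1,1]$ and $\Phi(x,t)=\frac12(1-\varsigma x)\gamma_k(t)$, where $\gamma_k$ is a randomly chosen bump from Lemma 5.2 and $\varsigma$ is a random sign. An $\varepsilon$-minimizer has $\varsigma x>0$, while all answers vanish outside the $k$th cube. As in Example 5.3, at least $R/3$ calls are needed. The term $\varepsilon^{-2}$ is necessary even when $\Phi$ does not depend on $t$. This is the classical lower bound for randomized first-order minimization of a $1$-Lipschitz convex function on a unit ball of sufficiently high dimension [15, 21].

## Conclusions

For Hölder families of operators satisfying (2), we have determined the randomized and deterministic projection complexities of the GMSSFP up to constant factors, in the worst case over all dimensions. When $m/\alpha\ge2$, the randomized cost equals that of a bounded number of grid sweeps, whereas a deterministic method needs the equivalent of order $1/\varepsilon$ sweeps. The same inspection rule gives the optimal order for the minimax problem (16).

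Two ranges remain open: $d<2$ for averaged mappings with a linear error bound, and $d<8$ for arbitrary averaged mappings. We have no reason to think that the exponent $8$ is sharp.
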